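# Exact Rates and Sharp Bounds for Small Shift Interventions on the Treated in Smooth, Fully Observed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift interventions on the treated (SITs) move each treatment away from the value it would have taken had nothing been manipulated. Sani, Lee and Shpitser (2020) showed that responses to SITs can fail to be identified even in a fully observed two stage study. We determine how much the data leave undetermined when shifts are additive and of small size $\delta$. We assume real valued variables, independent errors, a smooth positive observed density with polynomial growth conditions, and a Lipschitz bound on how fast units exchange ranks when their causes change.

For studies with any number of stages and no missing edges, we find the exact rate at every such observed distribution. The identified set has width of order $|\delta|^{j+2}$, where $j$, if finite, is the order to which an explicit identified interaction vanishes. Every exponent $2,3,4,\ldots$ occurs. Given a bound $\sigma$ on the root mean square speed of rank exchange, a backward recursion bounds the $\delta^2$ term in every directed acyclic graph. If the Lipschitz constant is large enough relative to $\sigma$, the bounds are sharp for complete graphs, for a class of Markov graphs, and for Gaussian distributions with quadratic outcomes. Finally, in a linear study with carryover $\rho$, we show that the sharp coefficient stays bounded in the number of stages exactly when $\rho^2+\sigma^2<1$.

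## 1 INTRODUCTION

Decision makers often ask what would follow from a small change to current practice, such as a slightly higher dose at every visit. Such questions are expressed by interventions that depend on the natural value of treatment (Haneuse and Rotnitzky, 2013; Richardson and Robins, 2013). With several treatments, Sani et al. (2020) distinguished two versions. A *shift intervention as a policy* (SIP) modifies the value a treatment takes after earlier shifts have acted. A *shift intervention on the treated* (SIT) modifies the value it would have taken with no shifts at all.

In fully observed models, responses to SIPs are identified. Theorem 2 of Sani et al. (2020) shows that responses to SITs need not be. An intermediate outcome that affects both a later treatment and the final outcome is needed in two worlds at once, and so is a *recanting witness* (Avin et al., 2005). This is the usual situation in a longitudinal study. The criterion does not say whether what is lost is large or negligible.

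Recanting witnesses have been approached in several other ways. *Sensitivity analyses* vary a cross-world correlation in a parametric model (Daniel et al., 2015). *Sharp bounds* optimize over all couplings of the two versions of the witness, by linear programming (Miles et al., 2017) or optimal transport (Levis and Bonvini, 2026). These bounds concern a discrete treatment and one block of witnesses, and unrestricted couplings give bounds that need not shrink with the shift. *Marginal effects* in a single scalar structural equation are identified by quantile derivatives without rank preservation (Hoderlein and Mammen, 2007), although this fails for vector outcomes (Kasy, 2022). That result suggests that a scalar witness is harmless to first order. It does not say at which order the harm appears, or how large it is.

In this paper we answer both questions for smooth, fully observed models in which ranks are Lipschitz functions of their causes. For complete graphs we give the exact order of the identified set at each observed distribution (Theorem 2). We then give bounds on the $\delta^2$ term, and conditions under which they are sharp (Theorem 3). The lower bounds are witnessed by smooth models that reproduce the observed distribution exactly, so no identification strategy and no amount of data can improve on them. Finally, we exhibit a threshold at which the ambiguity begins to grow with the number of stages (Theorem 4). To our knowledge, neither the exact order nor the sharp coefficient was known even for two stages.

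## 2 PRELIMINARIES

Fix a directed acyclic graph (DAG) $\mathcal G$ on real valued variables $V_1,\ldots,V_n$, listed in topological order. We identify vertices with their indices. The outcome is $Y=V_n$, and $\mathcal A\subseteq\{1,\ldots,n-1\}$ is the set of treatments. A structural causal model gives each vertex a random response function $x\mapsto V_k(x)$ of the values $x$ of its parents $\mathrm{pa}(k)$. These $n$ functions are mutually independent (Pearl, 2009).

Our running example is the two stage study of Sani et al. (2020). It is the complete DAG on a covariate $L$, a treatment $A$, an intermediate outcome $W$, a treatment $B$, and $Y$, in this order.

Fix real numbers $s_a$, $a\in\mathcal A$, not all zero. The SIT of size $\delta$ produces the variables

$$V'_a=V_a+\delta s_a\quad(a\in\mathcal A),\qquad V'_k=V_k(V'_{\mathrm{pa}(k)})\quad(k\notin\mathcal A).$$

The target is $\theta(\delta)=\mathbb E[h(V'_n)]$ for a given function $h$. A treatment with $s_a=0$ is held at its natural value. In the example, $s_B=0$ makes $\theta(\delta)-\theta(0)$ a natural direct effect with mediator $B$.

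A directed path is *live* if no vertex after its first is a treatment. Let $\mathcal R$ be the set of non-treatments reached by a live path from some treatment with $s_a\neq0$. A *witness* is a vertex of $\mathcal R$ that has both a live path to $Y$ and a directed path to $Y$ through a treatment. When all treatments are shifted and are ancestors of $Y$, a witness exists exactly when the criterion in Theorem 2 of Sani et al. (2020) fails.

### Rank Exchange and the Identified Set

Call a function *tame* if it is infinitely differentiable, and it and each of its derivatives grow at most polynomially. Let $\Phi$ be the standard normal distribution function. Let $Q_k(x,z)$ be the conditional quantile of $V_k$ at level $\Phi(z)$, given $V_{\mathrm{pa}(k)}=x$.

Throughout, $h$ is tame and the observed distribution $p$ is *regular*. This means that $p$ factorizes according to $\mathcal G$, each $Q_k$ is tame, $\partial_zQ_k>0$, and $Q_k(x,\cdot)$ maps onto $\mathbb R$.

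Any model with continuous response functions and observed distribution $p$ can be written as

$$V_k(x)=Q_k(x,Z_k(x)),$$

where the random fields $Z_k(\cdot)$ are independent and each $Z_k(x)$ is standard normal. Conversely, every such family of fields has observed distribution $p$. The *score* $Z_k(x)$ is a unit's rank on the normal scale. The data are silent on how it varies with $x$.

For $\sigma,K>0$, let $\mathcal M(\sigma,K)$ be the set of models with observed distribution $p$ such that, for all $k,x,x'$,

$$|Z_k(x')-Z_k(x)|\le K\|x'-x\|,\qquad \mathbb E\big[(Z_k(x')-Z_k(x))^2\mid Z_k(x)\big]\le\sigma^2\|x'-x\|^2. \tag{1}$$

Write $\underline\theta(\delta)$ and $\overline\theta(\delta)$ for the infimum and supremum of $\theta(\delta)$ over $\mathcal M(\sigma,K)$. Their difference is the *width* of the identified set. At every sample size, every estimator has worst case mean absolute error at least half the width.

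### The Rank Preserving Response

For $z,z'\in\mathbb R^n$ define $v(z)$ and $v'(z,z',\delta)$ recursively by

$$v_k=Q_k(v_{\mathrm{pa}(k)},z_k),\qquad v'_a=v_a+\delta s_a\ \ (a\in\mathcal A),\qquad v'_k=Q_k(v'_{\mathrm{pa}(k)},z'_k)\ \ (k\notin\mathcal A).$$

Put $H(z,z',\delta)=h(v'_n)$. All these functions are determined by $p$, $h$ and the $s_a$.

In a given model, let $Z_k=Z_k(V_{\mathrm{pa}(k)})$. Let $Z'_k=Z_k(V'_{\mathrm{pa}(k)})$ for non-treatments, and $Z'_a=Z_a$ for treatments. Put $\Delta=Z'-Z$, which vanishes outside $\mathcal R$. Then $\theta(\delta)=\mathbb E[H(Z,Z',\delta)]$. If every field is constant in $x$, the response is

$$\theta^*(\delta)=\mathbb E[H(Z,Z,\delta)].$$

This *rank preserving response* is identified. It is also the response to a policy that can be carried out. As the study unfolds, compute the score $\tilde Z_k$ of each variable given its realized parents, using the natural value for a treatment, and assign treatment $a$ the value $v_a(\tilde Z)+\delta s_a$. In every model $\tilde Z$ is a standard normal vector, and the realized variables are $v'(\tilde Z,\tilde Z,\delta)$. Our bounds therefore also describe the gap between a SIT and a SIP-like policy that imitates it.

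## 3 THE ORDER OF NON-IDENTIFICATION

Let $\epsilon$ be a standard normal vector, and define

$$G_k(z,z',\delta)=\mathbb E\big[H\big((z_{\le k},\epsilon_{>k}),(z'_{\le k},\epsilon_{>k}),\delta\big)\big],\qquad I_k=\frac{\partial^2G_k}{\partial z_k\,\partial z'_k}.$$

The function $I_k$ is identified. It is the interaction between the natural score of $V_k$, which drives later treatments, and its shifted score, which drives the outcome. Put $\kappa_k(z)=-\tfrac12I_k(z,z,0)$, and let $1_k$ be the $k$th unit vector.

**Theorem 1** *Fix a DAG $\mathcal G$, a regular $p$ and a tame $h$. In every model of $\mathcal M(\sigma,K)$,*

$$\theta(\delta)-\theta^*(\delta)=-\sum_{k\in\mathcal R}\mathbb E\Big[\Delta_k^2\int_{0\le\alpha\le\beta\le1}I_k\big(Z+\alpha\Delta_k1_k,\ Z'-(1-\beta)\Delta_k1_k,\ \delta\big)\,d\alpha\,d\beta\Big]. \tag{2}$$

*Moreover, uniformly over $\mathcal M(\sigma,K)$ as $\delta\to0$,*

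$$\theta(\delta)-\theta^*(\delta)=\sum_{k\in\mathcal R}\mathbb E[\kappa_k(Z)\Delta_k^2]+O(|\delta|^3)=O(\delta^2). \tag{3}$$

For one witness, (2) is a version of the classical comparison of couplings through a mixed derivative (Cambanis et al., 1976). If $k\in\mathcal R$ is not a witness, then $H$ is free of $z_k$ or of $z'_k$, so $I_k=0$. Thus (2) recovers exact identification when there is no witness.

Now consider $I_k(z,z+u,\delta)$, where $u$ is supported on $\mathcal R$. Let $j_k$ be the least total order of a partial derivative in $(u,\delta)$, taken at $(u,\delta)=0$, that is not identically zero in $z$. Put $j_k=\infty$ if there is none, and let $j=\min_{k\in\mathcal R}j_k$.

**Theorem 2** *Fix a complete DAG $\mathcal G$, a regular $p$, a tame $h$, and any $\sigma,K>0$. If $j<\infty$, there are constants $0<c<C$ such that for all sufficiently small $|\delta|$,*

$$c|\delta|^{j+2}\le\overline\theta(\delta)-\underline\theta(\delta)\le C|\delta|^{j+2}.$$

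*The lower bound is witnessed by two fixed models with infinitely differentiable response functions. If $j=\infty$, the width is $O(|\delta|^N)$ for every $N$.*

For example, take the two stage study with $s_A=1$, $s_B=0$ and $h(y)=y$. Let the observed distribution be that of

$$L=\epsilon_1,\quad A=\epsilon_2,\quad W=\epsilon_3,\quad B=W+\epsilon_4,\quad Y=\mathrm{He}_m(W-B)+\epsilon_5, \tag{4}$$

where $m\ge2$, and $\mathrm{He}_m$ is the Hermite polynomial, for which $\mathbb E[\mathrm{He}_m(t-\epsilon_4)]=t^m$. Then $G_W=(z'_W-z_W)^m$ and $I_Y=0$. Hence $j=m-2$, and the width has order $|\delta|^m$. Every integer exponent from two upward thus occurs on a single graph.

## 4 SHARP SECOND ORDER BOUNDS

With several witnesses, the terms of (3) cannot be bounded separately. Rank exchange at one vertex displaces the parents of later vertices, which permits more rank exchange there. The following recursion accounts for this.

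For $k,l\in\mathcal R$ with $k<l$, define the vectors

$$m_l(z)=\frac{\partial v'_{\mathrm{pa}(l)}}{\partial\delta}(z,z,0),\qquad b_{lk}(z)=\frac{\partial v'_{\mathrm{pa}(l)}}{\partial z'_k}(z,z,0).$$

Write $(t)_+=\max(t,0)$. Working backward through $\mathcal R$, put

$$c_k^\pm=\pm\kappa_k+\sigma^2\sum_{l\in\mathcal R,\ l>k}\mathbb E\big[(c_l^\pm)_+\|b_{lk}\|^2\mid Z_{\le k}\big],\qquad C^\pm=\sigma^2\sum_{k\in\mathcal R}\mathbb E\big[(c_k^\pm)_+\|m_k\|^2\big]. \tag{5}$$

Here functions are evaluated at the standard normal vector $Z$, so $C^+$ and $C^-$ are identified. Let $d$ be the largest number of parents of a vertex.

**Theorem 3** *Fix a DAG $\mathcal G$, a regular $p$ and a tame $h$. Then*

$$\overline\theta(\delta)\le\theta^*(\delta)+C^+\delta^2+O(|\delta|^3),\qquad \underline\theta(\delta)\ge\theta^*(\delta)-C^-\delta^2-O(|\delta|^3).$$

*Suppose also that $K\ge\sigma\sqrt{2d}$, and that one of the following holds.*

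- *(a) For each $k\in\mathcal R$, every vertex that precedes $k$ and has a child after $k$ is a parent of $k$.*
- *(b) The distribution $p$ is Gaussian, and $h$ is a polynomial of degree at most two.*

*Then both bounds are sharp to second order:*

$$\overline\theta(\delta)=\theta^*(\delta)+C^+\delta^2+o(\delta^2),\qquad \underline\theta(\delta)=\theta^*(\delta)-C^-\delta^2+o(\delta^2).$$

Condition (a) says that the parents of $k$ carry all of the past that matters later. It holds in complete DAGs and in Markov graphs such as that of Section 5. The nearly extremal models exchange ranks at almost full speed where $c_k^\pm>0$, and preserve ranks elsewhere. A similar switching rule appears in uncertain volatility models (Avellaneda et al., 1995).

As an example, consider the two stage study with $K\ge\sigma\sqrt{2d}$, and let $\mu=\mathbb E[h(Y)\mid L,A,W,B]$. Then

$$\kappa_W=-\tfrac12(\partial_zQ_W)^2\,\mathbb E\big[\partial_w\partial_b\mu\cdot\partial_wQ_B\mid L,A,W\big],$$

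and the width is $\sigma^2s_A^2\,\mathbb E|\kappa_W|\,\delta^2+o(\delta^2)$. To second order, the witness matters through the product of two observable quantities: its interaction with $B$ in the outcome regression, and the responsiveness of $B$ to it.

In a complete DAG, $c_k^+\ge\kappa_k$ and $\|m_k\|$ is bounded away from zero. It follows from (5) that $C^+=0$ exactly when $\kappa_k\le0$ for all $k\in\mathcal R$. In that case rank preservation gives an upper bound to second order, whatever $\sigma$ and $K$ are. Otherwise $C^+\to\infty$ as $\sigma\to\infty$, so smoothness alone puts no upper bound on the $\delta^2$ coefficient.

Condition (b) gives a quantitative form of the criterion of Sani et al. (2020) in every DAG.

**Corollary 1** *Fix a DAG $\mathcal G$ and $K\ge\sigma\sqrt{2d}$. If there is no witness, the width is zero. If there is a witness, the width is $O(\delta^2)$ for every regular $p$ and tame $h$, and has order exactly $\delta^2$ for some Gaussian $p$ with $h(y)=y^2$.*

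### A Note On The Assumptions

Some restriction on rank exchange is necessary. Take (4) with $m=2$, and let $Z_W(a)=\eta_1\cos\omega a+\eta_2\sin\omega a$ for independent standard normal $\eta_1,\eta_2$. Then $\theta(\delta)=2-2\cos\omega\delta$. For every $\delta\neq0$ this covers $[0,4]$ as $\omega$ varies.

Independence of the scalar errors is also necessary, for the reason found by Kasy (2022). Let $\Theta$ be a hidden uniform angle, and let

$$W_1=\cos(\Theta+\omega A)+\epsilon_1,\quad W_2=\sin(\Theta+\omega A)+\epsilon_2,\quad B=W_2+\epsilon_3,\quad Y=W_1B+\epsilon_4.$$

The observed distribution is free of $\omega$. Yet with $s_A=1$, $s_B=0$ and $h(y)=y$, we have $\theta(\delta)=-\tfrac12\sin\omega\delta$, which is ambiguous at first order.

## 5 A STUDY WITH MANY STAGES

Consider the DAG on $W_0,A_0,W_1,\ldots,A_{T-1},W_T=Y$ with edges $W_t\to A_t$, $W_t\to W_{t+1}$ and $A_t\to W_{t+1}$. Let $p$ be the distribution of

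$$A_t=-\gamma W_t+\epsilon_{A_t},\qquad W_{t+1}=\rho W_t+A_t+\epsilon_{W_{t+1}},$$

where $W_0$ and all errors are independent standard normal, and $0<\gamma\le\rho<1$. Treatment counteracts the state, and the observed process is stable. Shift every treatment by $\delta$, and take $h(y)=y^2$.

**Theorem 4** *Fix $\rho,\gamma$ as above, $\sigma>0$ and $K\ge2\sigma$. For each $T\ge2$, the width is $C_T\delta^2+o(\delta^2)$ as $\delta\to0$, where*

$$C_T\asymp\sum_{i=0}^{T}(\rho^2+\sigma^2)^i,$$

*with constants independent of $T$.*

Thus $C_T$ is bounded if $\rho^2+\sigma^2<1$, grows linearly at equality, and grows exponentially beyond it. The three regimes have the same observed distribution. The response to the corresponding SIP is exactly identified in all of them.

## 6 CONCLUSIONS

We measured how far identification of SITs can be extended past the recanting witness criterion in smooth, fully observed models with Lipschitz ranks. For complete graphs, we found the exact order of the identified set at each regular observed distribution. For complete graphs and two further classes of models, we found the sharp second order term in each endpoint. We have not determined sharp coefficients when neither condition of Theorem 3 holds, or at orders above two.

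## 7 Supplement

Part A gives estimates valid in all models. Part B constructs the models used for lower bounds. Part C proves the results of the main text.

### 7.1 A. Basic Estimates

Let $\mathcal F_k$ be generated by the first $k$ fields, and put $D=V'-V$. Both $V_{\mathrm{pa}(k)}$ and $V'_{\mathrm{pa}(k)}$ are $\mathcal F_{k-1}$-measurable. Hence $Z_k$ and $Z'_k$ are each standard normal and independent of $\mathcal F_{k-1}$. In particular, $Z$ and $Z'$ are standard normal vectors, and $Z_{>k}$ is independent of $\mathcal F_k$.

Take $|\delta|\le1$. We write $\mathcal P$ for any quantity $C(1+\|Z\|+\|Z'\|)^N$ whose constants depend neither on $\delta$ nor on the model in $\mathcal M(\sigma,K)$. Every moment of $\mathcal P$ is uniformly bounded.

Tame functions are closed under composition and under Gaussian integration of some coordinates, so $v,v',H,G_k$ and $I_k$ are tame. For a treatment, $D_a=\delta s_a$. Otherwise $|\Delta_k|\le K\|D_{\mathrm{pa}(k)}\|$ and $|D_k|\le\mathcal P\,(\|D_{\mathrm{pa}(k)}\|+|\Delta_k|)$. By induction,

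$$\|D\|+\|\Delta\|\le|\delta|\mathcal P. \tag{6}$$

Call a function *polynomially Lipschitz* if its Lipschitz constant on the ball of radius $r$ grows at most polynomially in $r$. This class contains the tame functions. It is closed under sums, products, positive parts and Gaussian integration, so it contains each $c_k^\pm$.

**Lemma 1** *Let $w$ be polynomially Lipschitz. Let $X$ be $\mathcal F_{k-1}$-measurable, with $|X|\le|\delta|\mathcal P$. Then $\mathbb E[w(Z)X\Delta_k]=O(|\delta|^3)$, uniformly over models.*

*Proof:* Since $Z_{>k}$ is independent of $\mathcal F_k$, we may integrate it out and assume that $w$ depends only on $z_{\le k}$. Put $\Omega(t)=\int_0^tw(Z_{<k},r)\,dr$. Given $\mathcal F_{k-1}$, the variables $Z_k$ and $Z'_k$ have the same distribution, so

$$\mathbb E[X\{\Omega(Z'_k)-\Omega(Z_k)\}]=0.$$

Also $|\Omega(Z'_k)-\Omega(Z_k)-w(Z)\Delta_k|\le\mathcal P\Delta_k^2$. Now apply (6). □

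Using an antiderivative to exploit equal marginals is a device from Stein's method (Röllin, 2008).

### 7.2 B. Models With Prescribed Rank Exchange

Fix a smooth function $\psi$ with period one and mean zero. For each $k\in\mathcal R$, fix a smooth compactly supported *amplitude* $\chi_k(x,z)$ and a bounded random vector $e_k\in\mathbb R^{\mathrm{pa}(k)}$. Put $N_k=\psi'(\Theta_k)e_k$, where $\Theta_k$ is uniform on $[0,1]$. All $e_k$, all $\Theta_k$, and a standard normal vector $Z$ are independent.

The *tangent system* $(\xi,U)$ is defined as follows. Put $V=v(Z)$. Put $\xi_a=s_a$ for treatments, $\xi_k=0$ outside $\mathcal A\cup\mathcal R$, and $U_k=0$ outside $\mathcal R$. For $k\in\mathcal R$, put

$$U_k=\chi_k\,N_k\cdot\xi_{\mathrm{pa}(k)},\qquad \xi_k=\nabla_xQ_k\cdot\xi_{\mathrm{pa}(k)}+\partial_zQ_k\,U_k, \tag{7}$$

with functions evaluated at $(V_{\mathrm{pa}(k)},Z_k)$. The system is *admissible* if, for every $k$,

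$$\|\chi_k\|_\infty\|N_k\|_\infty<K,\qquad \|\chi_k\|_\infty^2\,\lambda_{\max}(\mathbb E[N_kN_k^\top])<\sigma^2.$$

**Lemma 2** *Fix an admissible tangent system. For all small $\eta>0$ there is a model $M_\eta\in\mathcal M(\sigma,K)$ with infinitely differentiable response functions, in which $Z_k(\cdot)$ is constant whenever $k\notin\mathcal R$ or $\chi_k=0$. For every continuous $F$ of polynomial growth,*

$$\lim_{\eta\to0}\ \lim_{\delta\to0}\ \mathbb E_{M_\eta}[F(Z,D/\delta,\Delta/\delta)]=\mathbb E[F(Z,\xi,U)].$$

*Proof:* We add a small, rapid oscillation to the score, in the manner of Nash (1954), and then restore its marginal distribution exactly. Fix $k\in\mathcal R$ and drop the subscript.

*Construction.* For $|c|\le\|\psi\|_\infty$ and small $\eta$, the map $t\mapsto T_{x,c}(t)=t+\eta c\chi(x,t)$ is an increasing diffeomorphism. Define

$$\Psi_x(y)=\int_0^1\Phi\big(T^{-1}_{x,\psi(\tau)}(y)\big)\,d\tau,\qquad \Xi_\eta(x,t,c)=\Phi^{-1}\big(\Psi_x(T_{x,c}(t))\big).$$

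Let $\epsilon$ be standard normal and independent of $(e,\Theta)$. Put

$$\tau(x)=\Theta+e\cdot x/\eta,\qquad Z(x)=\Xi_\eta\big(x,\epsilon,\psi(\tau(x))\big).$$

For each $x$, the phase $\tau(x)$ is uniform modulo one and independent of $(e,\epsilon)$. So $\Psi_x$ is the distribution function of $T_{x,\psi(\tau(x))}(\epsilon)$, and $Z(x)$ is exactly standard normal. Use independent fields of this form on $\mathcal R$, and constant fields elsewhere. The resulting model has observed distribution $p$.

*Estimates.* The function $\Xi_\eta$ is smooth in $(\eta,x,t,c)$. It equals $t$ when $\eta=0$, and when $(x,t)$ lies outside a fixed compact set. Since $\psi$ has mean zero, $\partial_\eta\Psi_x=0$ at $\eta=0$. Therefore

$$\Xi_\eta(x,t,c)=t+\eta c\chi(x,t)+O(\eta^2),$$

uniformly, together with first derivatives in $(x,t,c)$. This has three consequences, uniform in $x$ and $x'$.

1. $Z(x')-Z(x)=\eta\chi(x,\epsilon)\{\psi(\tau(x'))-\psi(\tau(x))\}+O(\eta\|x'-x\|)$. To see this, change the first and third arguments of $\Xi_\eta$ in turn.
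2. $\nabla Z(x)=\chi(x,Z(x))\,\psi'(\tau(x))\,e+O(\eta)$.
3. The law of $(Z(x),e,\tau(x)\bmod1)$ has density $1+O(\eta)$ with respect to the product of its marginals. Indeed, given $(e,\tau(x))$, the variable $Z(x)$ is the image of $\epsilon$ under a map that is $O(\eta)$-close to the identity in $C^1$, and equals the identity outside a compact set.

*Membership.* By item 2 and admissibility, the first bound in (1) holds for small $\eta$. For the second, use items 1 and 3 and the inequality $\int_0^1\{\psi(\tau+t)-\psi(\tau)\}^2d\tau\le t^2\int_0^1\psi'^2$. They give

$$\mathbb E[(Z(x')-Z(x))^2\mid Z(x)]\le\|\chi\|_\infty^2\,\mathbb E[(N\cdot(x'-x))^2]+O(\eta)\|x'-x\|^2.$$

For small $\eta$, this is at most $\sigma^2\|x'-x\|^2$ for all pairs $x,x'$.

*Limits.* Fix $\eta$. By the chain rule, $(D/\delta,\Delta/\delta)$ converges as $\delta\to0$ to the solution of (7) with $\chi_kN_k$ replaced by the gradient of the $k$th field at $V_{\mathrm{pa}(k)}$. By (6), expectations converge too.

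Now apply item 3 successively, conditioning on $\mathcal F_{k-1}$. The joint law of all scores $Z_k$, directions $e_k$ and phases $\tau_k(V_{\mathrm{pa}(k)})\bmod1$ has density $1+O(\eta)$ with respect to the product law. By item 2, the scores and gradients converge jointly in law to $(Z_k,\chi_kN_k)_k$ as $\eta\to0$. The gradients are bounded by $K$, and $Z$ is always standard normal, so expectations converge. □

### 7.3 C. Proofs

**Theorem 1.** *Proof:* Since $G_n=H$ and $G_0=\theta^*(\delta)$,

$$\theta(\delta)-\theta^*(\delta)=\sum_{k=1}^n\mathbb E[G_k(Z,Z',\delta)-G_{k-1}(Z,Z',\delta)].$$

Condition on $\mathcal F_{k-1}$. Let $g(r,t)$ be $G_k$ with $z_k=r$, $z'_k=t$, and earlier coordinates at their realized values. By definition, $G_{k-1}=\mathbb E[g(Z_k,Z_k)\mid\mathcal F_{k-1}]$. So the $k$th term is the expectation of $g(Z_k,Z'_k)-g(Z_k,Z_k)$, which vanishes unless $k\in\mathcal R$. For any $z,z'$,

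$$g(z,z')-g(z,z)=\int_z^{z'}\partial_2g(t,t)\,dt-\int_z^{z'}\!\!\int_z^t\partial_1\partial_2g(r,t)\,dr\,dt.$$

The first integral is a difference of values of one function at $z'$ and $z$. It has conditional mean zero, because $Z_k$ and $Z'_k$ have the same conditional distribution. Substituting $r=Z_k+\alpha\Delta_k$ and $t=Z_k+\beta\Delta_k$ in the second integral gives (2).

By (6), the function $I_k$ in (2) differs from $I_k(Z,Z,0)$ by at most $|\delta|\mathcal P$. The triangle has area $1/2$, which gives (3). □

**Theorem 2.** *Proof:* In (2), the two vector arguments of $I_k$ differ by a vector $u$ supported on $\mathcal R$, with $\|u\|\le|\delta|\mathcal P$. By Taylor's theorem in $(u,\delta)$, we have $|I_k|\le|\delta|^N\mathcal P$ there, for each finite $N\le j$. This proves both upper bounds.

For the lower bound, let $j<\infty$ and choose $k\in\mathcal R$ with $j_k=j$.

*The leading term.* The Taylor part of degree $j$ of $I_k(z,z+u,\delta)$ is a homogeneous polynomial in $(u,\delta)$ with coefficients tame in $z$. Write its value at $\delta=1$ as $\sum_qP_q(z;u_{<k})\,u_k^q$. By homogeneity, this polynomial in $u$ is nonzero at some point $z^*$. Since $\int_{0\le\alpha\le\beta\le1}(\beta-\alpha)^q=1/((q+1)(q+2))$, the $k$th term of (2), with its sign, is

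$$-\delta^{j+2}\,\mathbb E[F(Z,\Delta/\delta)]+O(|\delta|^{j+3}),\qquad F(z,u)=\sum_q\frac{P_q(z;u_{<k})\,u_k^{q+2}}{(q+1)(q+2)}. \tag{8}$$

The polynomial $F(z^*,\cdot)$ is nonzero and divisible by $u_k^2$.

*A tangent system with $\mathbb E[F(Z,U)]\ne0$.* Take $\psi'(\tau)=\cos2\pi\tau+\cos4\pi\tau$. Its moments $\mu_q=\int_0^1(\psi')^q$ are positive for all $q\ge2$. Indeed, its Fourier coefficients are nonnegative, and zero is a sum of $q$ elements of $\{\pm1,\pm2\}$.

List the elements of $\mathcal R$ up to $k$ as $i_1<\cdots<i_r=k$, and set all later amplitudes to zero. Since $\mathcal G$ is complete, every earlier vertex is a parent of $i_l$. Some treatment with $\xi_a=s_a\neq0$ precedes $i_1$. Also, since $\partial_zQ_{i_{l-1}}>0$, equation (7) expresses $U_{i_{l-1}}$ as a linear form in $\xi_{\mathrm{pa}(i_l)}$. We can therefore choose deterministic vectors $e_{i_l}$ such that, at $Z=z^*$,

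$$e_{i_1}\cdot\xi_{\mathrm{pa}(i_1)}=1,\qquad e_{i_l}\cdot\xi_{\mathrm{pa}(i_l)}=U_{i_{l-1}}\quad(l\ge2).$$

Let the amplitude of $i_l$ take the value $t_l$ at $z^*$, and put $y_l=t_l\psi'(\Theta_{i_l})$. At $z^*$ we then have $U_{i_l}=y_1\cdots y_l$. A monomial $\prod_lu_{i_l}^{\nu_l}$ of $F(z^*,\cdot)$ becomes $\prod_ly_l^{\nu_l+\cdots+\nu_r}$. Distinct monomials remain distinct, and every exponent is at least $\nu_r\ge2$. Because $\mu_q>0$ for $q\ge2$, the conditional mean $\mathbb E[F(Z,U)\mid Z=z^*]$ is a nonzero polynomial in $(t_1,\ldots,t_r)$.

Fix amplitudes for $i_1,\ldots,i_{r-1}$, small enough to be admissible, for which this polynomial remains nonzero in $t_r$. For general $z$,

$$\mathbb E[F(Z,U)\mid Z=z]=\sum_{q\ge2}\chi_k^q\,f_q(z_{\le k}),$$

where the $f_q$ are continuous and do not depend on $\chi_k$. By our choice, $f_q(z^*_{\le k})\neq0$ for some $q$.

Completeness of $\mathcal G$ makes $z_{\le k}\mapsto(v_{\mathrm{pa}(k)},z_k)$ a diffeomorphism. So we may take $\chi_k=t\phi$, where $\phi\ge0$ is a nonzero smooth bump supported where this $f_q$ keeps its sign. Then $\mathbb E[F(Z,U)]$ is a polynomial in $t$ with a nonzero coefficient of $t^q$. It is nonzero for some $t$ small enough to be admissible.

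*The two models.* By Lemma 2, fix $\eta$ such that $\lim_{\delta\to0}\mathbb E_{M_\eta}[F(Z,\Delta/\delta)]\ne0$. Let $M'$ be $M_\eta$ with the $k$th field replaced by a constant field. Both lie in $\mathcal M(\sigma,K)$. The terms of (2) before $k$ agree in the two models, the terms after $k$ vanish in both, and the $k$th term vanishes in $M'$. Their responses therefore differ by (8), which has order exactly $|\delta|^{j+2}$. □

**Theorem 3.** *Proof:* Replacing $h$ by $-h$ exchanges the two claims. So we treat $\overline\theta$, and write $c_k=c_k^+$. All sums run over $\mathcal R$.

*The bound.* We have $V'=v'(Z,Z',\delta)$ and $V=v'(Z,Z,0)$. Taylor's theorem and (6) give

$$D_{\mathrm{pa}(l)}=\delta m_l+\sum_{k<l}b_{lk}\Delta_k+O(\delta^2\mathcal P).$$

Take the squared norm and multiply by $(c_l)_+$. Every cross term has the form $w(Z)X\Delta_k$, with $X=\delta$ or $X=\Delta_i$ for some $i<k$. By Lemma 1,

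$$\mathbb E[(c_l)_+\|D_{\mathrm{pa}(l)}\|^2]=\delta^2\,\mathbb E[(c_l)_+\|m_l\|^2]+\sum_{k<l}\mathbb E[(c_l)_+\|b_{lk}\|^2\Delta_k^2]+O(|\delta|^3). \tag{9}$$

Since $Z_{>k}$ is independent of $\mathcal F_k$, the recursion (5) gives

$$\mathbb E[\kappa_k\Delta_k^2]=\mathbb E[c_k\Delta_k^2]-\sigma^2\sum_{l>k}\mathbb E[(c_l)_+\|b_{lk}\|^2\Delta_k^2].$$

Sum this over $k$, and substitute (9). Together with (3), we obtain

$$\theta(\delta)-\theta^*(\delta)=C^+\delta^2-\sum_l\mathbb E\big[\sigma^2(c_l)_+\|D_{\mathrm{pa}(l)}\|^2-c_l\Delta_l^2\big]+O(|\delta|^3), \tag{10}$$

uniformly over models. The function $c_l$ depends only on $Z_{\le l}$, and (1) gives

$$\mathbb E[\Delta_l^2\mid\mathcal F_{l-1},Z_l]\le\sigma^2\|D_{\mathrm{pa}(l)}\|^2.$$

So each expectation in (10) is nonnegative, which proves the bound.

*Each $c_k$ is a function of $(V_{\mathrm{pa}(k)},Z_k)$.* Under (b), $v'$ is affine and $h''$ is constant. Hence $\kappa_k$, $b_{lk}$ and $c_k$ are constants.

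Under (a), put $\delta=0$ and $z'_{<k}=z_{<k}$, so that $v'_{<k}=v_{<k}$. The recursions for $v_i$ and $v'_i$, $i\ge k$, then involve $z_{<k}$ only through $v_{\mathrm{pa}(k)}$. Thus $\kappa_k$ is a function of $(v_{\mathrm{pa}(k)},z_k)$. For $l>k$, both $b_{lk}$ and $(v_{\mathrm{pa}(l)},z_l)$ are functions of $(v_{\mathrm{pa}(k)},z_{\ge k})$. The claim follows from (5) by backward induction.

In both cases $c_k$ is continuous, so $\{c_k>0\}$ is an open set of pairs $(x,z)$.

*Sharpness.* Take $\psi'(\tau)=\sqrt2\cos2\pi\tau$. Let $e_k$ be a uniformly chosen coordinate vector, multiplied by $\sqrt{|\mathrm{pa}(k)|}$. Then $\mathbb E[N_kN_k^\top]$ is the identity matrix, and $\|N_k\|\le\sqrt{2d}$. As $K\ge\sigma\sqrt{2d}$, all amplitudes with $\|\chi_k\|_\infty<\sigma$ are admissible. In the tangent system,

$$\mathbb E[U_l^2\mid Z,\xi_{\mathrm{pa}(l)}]=\chi_l^2\|\xi_{\mathrm{pa}(l)}\|^2.$$

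Apply Lemma 2 to (10). This yields

$$\liminf_{\delta\to0}\frac{\overline\theta(\delta)-\theta^*(\delta)}{\delta^2}\ge C^+-\sum_l\mathbb E\big[\{\sigma^2(c_l)_+-c_l\chi_l^2\}\|\xi_{\mathrm{pa}(l)}\|^2\big].$$

Choose admissible amplitudes converging pointwise to $\sigma\mathbb I(c_l>0)$, which is possible because these sets are open. The vector $\xi$ is bounded by one polynomial in $\|Z\|$ for all admissible amplitudes. By dominated convergence, the last sum tends to zero. □

**Corollary 1.** *Proof:* The first two claims follow from Theorem 1. For the last, let $k$ be a witness. Take $p$ from a linear model with standard normal errors and positive edge coefficients. Then $v'_n$ is affine. Its coefficient $\alpha_k$ on $z'_k$ is a sum over live paths from $k$ to $Y$. Its coefficient $\beta_k$ on $z_k$ is a sum over paths from $k$ to $Y$ through a treatment. Both are positive.

With $h(y)=y^2$ we have $\kappa_k=-\alpha_k\beta_k$, so $C^-\ge\sigma^2\alpha_k\beta_k\|m_k\|^2$. Since $k\in\mathcal R$, some coordinate of $m_k$ is a nonzero polynomial in the edge coefficients. Choose positive coefficients at which it does not vanish, and apply Theorem 3(b). □

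**Theorem 4.** *Proof:* Here $d=2$, so Theorem 3 gives $C_T=C^++C^-$. Index $\mathcal R=\{W_1,\ldots,W_T\}$ by time, and put $r=\rho-\gamma\in[0,\rho)$. The coefficient of $v'_n$ on $z'_k$ is $\rho^{T-k}$. Its coefficients on $z_k$ and $z'_k$ sum to the total effect $r^{T-k}$. Hence

$$\kappa_k=\rho^{T-k}(\rho^{T-k}-r^{T-k})\ge0,$$

and so $C^-=0$. Also $\|b_{lk}\|^2=\rho^{2(l-1-k)}$ and $1\le\|m_k\|^2\le1+(1-\rho)^{-2}$.

Put $\lambda=\rho^2+\sigma^2$ and $S_k=\sum_{l>k}\rho^{2(l-1-k)}c_l^+$. All $c_k^+$ are nonnegative, so (5) reads $c_k^+=\kappa_k+\sigma^2S_k$. Consequently $S_{k-1}=\kappa_k+\lambda S_k$, with $S_T=0$. Solving this recursion,

$$C_T\asymp\sum_{k=1}^Tc_k^+=\sum_{l=1}^T\kappa_l\Big(1+\sigma^2\sum_{i=0}^{l-2}\lambda^i\Big).$$

We have $\sum_l\kappa_l\le(1-\rho^2)^{-1}$ and $\kappa_{T-1}=\rho\gamma>0$. The first fact bounds the right side above, and the second bounds it below, by constant multiples of $\sum_{i=0}^T\lambda^i$. □
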